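\documentclass[aps,preprint,onecolumn,11pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\begin{document}

\title{The Key Player Problem under Load: Sharp Exponents for the Distortion of Resistance Centralities in Phase-Cohesive Oscillator Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Resistance centralities identify the nodes of an oscillator network or lossless power grid that respond most strongly to noise. They depend on the operating state. Tyloo, Pagnier and Jacquod nevertheless found numerically that the centralities of the unloaded network rank nodes almost correctly up to angle differences of about $40^\circ$. We determine the exact worst-case exponents behind this observation, for connected, symmetrically coupled networks of $n$ nodes with angle differences at most $\Delta<90^\circ$ across every line. For uniform inertia and damping and any noise correlation time, we find all asymptotically possible pairs of unloaded and loaded vulnerability scores, measured in powers of $n$ relative to the top score. Loading can change a score by a factor $n^{(1-\sqrt{\cos\Delta})/2+o(1)}$ and by no more. A node within a factor $n^{o(1)}$ of the top in one ranking can lie a factor $n^{s_*+o(1)}$ below the top in the other, and no lower, where $s_*=(1-\sqrt{\cos\Delta})^2/(2+2\cos\Delta)\simeq\Delta^4/64$. Weighted planar networks attain these exponents. For inertialess oscillators with uniform damping, the same upper exponents govern the fully nonlinear response to any bounded time-dependent disturbance, as long as the angle bound is respected. In that setting we also prove a size-independent law, $p^{K}\le q\le p^{1/K}$ with $K=1/\sqrt{\cos\Delta}$, between the nonlinear response $q$ to a phase kick and a heat kernel $p$ of the unloaded network.
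\end{abstract}

\maketitle

\section{Introduction}

The loading of a transmission grid changes from hour to hour, while its lines rarely do. An operator who screens for vulnerable nodes would therefore like to compute a shortlist once, from the lines alone, and use it in every operating state. This is safe only if loading cannot turn a harmless-looking node into a key player.

Tyloo, Pagnier and Jacquod~\cite{TPJ} showed that the linear response to local noise is given by resistance centralities of a state-dependent Laplacian (see also~\cite{TCJ,TJ}). They called the resulting ranking WLRank, and called its state-independent counterpart LRank. In their simulations the two nearly agree up to angle differences of about $40^\circ$, a fact they found surprising. For rapidly fluctuating noise, Rayleigh's monotonicity law explains the agreement. For slower noise it does not. The relevant centrality $C_2$, which also arises from the biharmonic distance~\cite{Yi}, involves the square of the inverse Laplacian, and squaring does not preserve matrix inequalities.

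Loading multiplies each coupling by a bounded factor, and the effect of such changes has long been studied for random walks. Heat kernel estimates are stable under volume growth and Poincar\'e-type hypotheses~\cite{Del,BB}, and some of this theory extends to time-dependent couplings~\cite{DHZ}. On general graphs, bounded changes can displace harmonic measure. They can destroy the Liouville property~\cite{Lyo,Ben} and change mixing times by an unbounded factor~\cite{DP}, although the $L^\infty$ mixing time changes by at most a factor $\log\log n$~\cite{Koz}. These results do not say how far a given node can move in a vulnerability ranking.

Here we answer that question at the level of exponents, with no assumption on the geometry of the network. Theorems~\ref{t3} and~\ref{t4}, our main result, give the exact asymptotic region that a plot of loaded against unloaded scores can occupy. The distortion exponent of a general node is of order $\Delta^2$, whereas that of a key player is of order $\Delta^4$. Theorems~\ref{t1} and~\ref{t2} remove the linearization for inertialess oscillators that remain phase cohesive.

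The proofs use an entropy identity for a pair of forward and backward solutions, of a kind familiar from Schr\"odinger bridges~\cite{Leo}. Controlling products of gradients by entropy is also an idea in the localization theory of electrical flows~\cite{SRS,GNS}. One smoothing step follows Nash~\cite{Nash}, and our examples use the displacement of harmonic measure exploited in~\cite{Ben,DP}. To our knowledge, the comparison law and the exponents below are new. All proofs are in the Supplementary Material.

\section{The Model and Approach}

On a connected graph with $n\ge3$ nodes and symmetric couplings $b_{ij}>0$ on its edges, consider
\begin{equation}\label{swing}
m_i\ddot\theta_i+d_i\dot\theta_i=P_i(t)-\sum_jb_{ij}\sin(\theta_i-\theta_j).
\end{equation}
Fix $0<\Delta<\pi/2$. A state is \emph{cohesive} if $\theta_i-\theta_j\in[-\Delta,\Delta]$ modulo $2\pi$ on every edge. We put
\[
c=\cos\Delta,\qquad K=e^{\eta}=c^{-1/2},\qquad \ell=\ln n .
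\]
The letter $C$ denotes constants that depend only on $\Delta$. The norm $\|\cdot\|$ is Euclidean, and $\Pi$ subtracts the mean from a vector. For edge weights $w$, the Laplacian $L_w$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and orthonormal eigenvectors $u_\alpha$.

Linearizing Eq.~(\ref{swing}) at a cohesive fixed point gives the weights $w_{ij}=b_{ij}\cos(\theta_i-\theta_j)$, so that
\begin{equation}\label{band}
c\,b_{ij}\le w_{ij}\le b_{ij}.
\end{equation}
Let $m_i=m$ and $d_i=d$, and apply at node $k$ an Ornstein--Uhlenbeck noise of variance $\delta P_0^2$ and correlation time $\tau_0$. The stationary mean of $\|\Pi\,\delta\theta\|^2$ is then~\cite{TPJ}
\begin{equation}
\mathcal P_1=\delta P_0^2\Big(1+\frac{m}{d\tau_0}\Big)V_w(k),\qquad
V_w(k)=\sum_{\alpha\ge2}\frac{u_{\alpha,k}^2}{\lambda_\alpha(\lambda_\alpha+z)},\qquad
z=\frac d{\tau_0}+\frac m{\tau_0^2}.
\end{equation}
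Let $\overline V_w$ be the average of $V_w$ over the nodes. We define the \emph{score} and the \emph{level} of node $k$ by
\begin{equation}
R_w(k)=V_w(k)+\overline V_w,\qquad \frac{R_w(k)}{\max_jR_w(j)}=n^{-s_w(k)} .
\end{equation}
The score orders the nodes exactly as $\mathcal P_1$ does. At $z=0$ it equals the inverse centrality $C_2^{-1}(k)$ of Ref.~\cite{TPJ}, so that $R_b$ gives LRank$_2$ and $R_w$ gives WLRank$_2$. A key player has level $0$. Since $u_{\alpha,k}^2\le1-1/n$ for $\alpha\ge2$, all levels lie in $[0,1]$.

Finite disturbances lead to the same band~(\ref{band}), by a standard device~\cite{DB}. Let $\theta$ and $\tilde\theta$ be two inertialess trajectories, lifted continuously to $\mathbb R^n$. Suppose that both are cohesive and that on each edge their angle differences lie near the same multiple of $2\pi$. By the mean value theorem, $y=\tilde\theta-\theta$ satisfies exactly
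\begin{equation}\label{secant}
d_i\dot y_i=-(L_{w(t)}y)_i+\tilde P_i(t)-P_i(t),
\end{equation}
with continuous weights $w(t)$ obeying Eq.~(\ref{band}). The condition on multiples of $2\pi$ persists by continuity. It holds initially if $y(0)=\delta\,1_A$ for a set of nodes $A$ and $|\delta|\le\pi$. Our approach is to compare every such $w(t)$ with the fixed weights $\sqrt c\,b$, from which it differs by at most a factor $K$ in either direction.

\section{Nonlinear Response and Resistance Centralities}

We begin with a phase kick. Write $D=\mathrm{diag}(d_i)$ and $d(A)=\sum_{i\in A}d_i$. Injections are always assumed piecewise continuous in time.

\begin{theorem}\label{t1}
Let $m_i=0$, let $d_i>0$ be arbitrary, and let $A,B$ be nonempty sets of nodes. Let $\theta,\tilde\theta$ solve Eq.~(\ref{swing}) with the same $P(t)$ and with $\tilde\theta(0)=\theta(0)+\delta\,1_A$, where $0<|\delta|\le\pi$. Suppose both are cohesive on $[0,T]$. Put
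\[
q=\frac1\delta\sum_{j\in B}d_j\big(\tilde\theta_j(T)-\theta_j(T)\big),\qquad
p=\sum_{j\in B}d_j\big(e^{-T\sqrt c\,D^{-1}L_b}1_A\big)_j .
\]
Then $0<p,q\le\min\{d(A),d(B)\}$ and
\begin{equation}\label{law}
K^{-1}\Psi(p)\le\Psi(q)\le K\,\Psi(p),\qquad
\Psi(I)=\Big(\sqrt{\ln\tfrac{d(A)}I}+\sqrt{\ln\tfrac{d(B)}I}\Big)^2 .
\end{equation}
In particular, if $d_i=1$ and $A,B$ are single nodes, then $p^{K}\le q\le p^{1/K}$. The constant $K$ cannot be lowered.
\end{theorem}

Neither the size nor the shape of the network enters this bound. At $\Delta=40^\circ$, the nonlinear response between any two nodes lies between $p^{1.143}$ and $p^{0.875}$. The proof uses only Eq.~(\ref{secant}). It therefore also compares the transition probabilities of any finite reversible Markov chain with those obtained by changing its conductances by time-dependent factors in $[1/K,K]$, at fixed reversible measure.

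Persistent disturbances are governed by the function
\begin{equation}\label{Phi}
\Phi(s)=
\begin{cases}
s,&0\le s\le s_*,\\[2pt]
\sinh\eta\,\sqrt{s(1-s)}-\sinh^2(\eta/2),&s_*\le s\le\frac12,\\[2pt]
(1-\sqrt c)/2,&s\ge\frac12,
\end{cases}
\qquad s_*=\frac{(1-\sqrt c)^2}{2(1+c)} .
\end{equation}
It is concave, nondecreasing and $1$-Lipschitz, and $\Phi(s)<s$ exactly when $s>s_*$.

\begin{theorem}\label{t2}
Let $m_i=0$ and $d_i=1$. Let $\theta,\tilde\theta$ solve Eq.~(\ref{swing}) from the same initial state, with injections $P(t)$ and $P(t)+\xi(t)e_k$. If both are cohesive on $[0,T]$, then
\[
\big\|\Pi\big(\tilde\theta(T)-\theta(T)\big)\big\|^2\le C\ell^{7}\,n^{\Phi(s_b(k))}\,R_b(k)\,\sup_{t\le T}|\xi(t)|^2 ,
\]
where the unloaded score and level are taken at $z=0$.
\end{theorem}

Thus one inversion of the unloaded Laplacian bounds the peak nonlinear excursion, uniformly over time, over cohesive load histories and over the shape of the disturbance. A node of level $s>s_*$ stays below the top unloaded score by a factor $n^{s-\Phi(s)-o(1)}$.

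\section{Ranking of Local Vulnerabilities under Load}

We now return to $\mathcal P_1$, with uniform inertia and damping and an arbitrary correlation time.

\begin{theorem}\label{t3}
Let $z\ge0$, and let $w$ be any fixed weights obeying Eq.~(\ref{band}). For a node $k$ put $s=s_b(k)$ and $s'=s_w(k)$. Then
\begin{equation}\label{two}
R_w(k)\le C\ell^8n^{\Phi(s)}R_b(k),\qquad R_b(k)\le C\ell^8n^{\Phi(s')}R_w(k),
\end{equation}
and
\begin{equation}\label{region}
|s-s'|\le\Phi\big(\max\{s,s'\}\big)+C\,\frac{\ln\ell}{\ell}.
\end{equation}
\end{theorem}

Every point of the limiting region is attained by actual operating states.

\begin{theorem}\label{t4}
Fix $z\ge0$ and $s,s'\in[0,1]$ with $|s-s'|\le\Phi(\max\{s,s'\})$. There are weighted planar networks with $n\to\infty$, each with a stable cohesive fixed point of linearized weights $w$ and a node $k$, such that
\[
s_b(k)\to s,\qquad s_w(k)\to s',\qquad R_w(k)/R_b(k)=n^{s-s'+o(1)} .
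\]
For each $s\in(0,1]$, the exponent $\Phi(s)$ in Theorem~\ref{t2} cannot be lowered either.
\end{theorem}

Two consequences stand out. First, LRank is not accurate to within a constant factor at any $\Delta>0$. The largest possible distortion of a score is $n^{\Phi(1)+o(1)}$, with $\Phi(1)\simeq\Delta^2/8$. No other state-independent index avoids a polynomial error, because in Theorem~\ref{t4} the same node of the same network takes both scores.

Second, the top of the ranking is much better protected. Setting $s'=0$ in Eq.~(\ref{region}) gives $s\le s_*+o(1)$. Hence the single list
\[
\big\{k:\ R_b(k)\ge n^{-s_*-o(1)}\max_jR_b(j)\big\}
\]
contains the key player of every cohesive operating state. Conversely, the first node of LRank is within a factor $n^{s_*+o(1)}$ of the top in every such state. Theorem~\ref{t4} attains $s_*$ for nodes within a factor $n^{o(1)}$ of the top; we do not claim that an exact maximizer attains it. Table~\ref{tab} shows how small $s_*\simeq\Delta^4/64$ is at the angles studied in Ref.~\cite{TPJ}.

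\begin{table}[h]
\begin{tabular}{|l|c|c|c|c|c|}\hline
$\Delta$&$10^\circ$&$30^\circ$&$40^\circ$&$60^\circ$&$80^\circ$\\\hline
Phase kicks, $K$&1.008&1.075&1.143&1.414&2.400\\\hline
Any node, $\Phi(1)$&0.0038&0.035&0.062&0.146&0.292\\\hline
Near-top nodes, $s_*$&$1.5\times10^{-5}$&0.0013&0.0044&0.029&0.145\\\hline
\end{tabular}
\caption{The sharp exponents as functions of the largest angle difference.}\label{tab}
\end{table}

Theorem~\ref{t3} also covers finite static displacements, with uniform damping and arbitrary inertias. Suppose a constant disturbance $\xi e_k$ shifts one cohesive synchronous state by $y$ to another, with the same multiples of $2\pi$ on all edges. Then $L_wy=\xi\,\Pi e_k$ for some $w$ obeying Eq.~(\ref{band}), and so $\|\Pi y\|^2=\xi^2V_w(k)$ at $z=0$.

\section{Conclusion}

Among cohesive states, the worst-case effect of loading on vulnerability scores is described by the single function $\Phi$. Its exponent is quadratic in the angle for general nodes and quartic for nodes near the top. A state-independent ranking therefore fails on suitable large networks, but its worst error on key players grows very slowly.

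The logarithmic factors in Theorems~\ref{t2} and~\ref{t3} are not optimized. At present-day grid sizes these theorems describe scaling rather than numerical margins, whereas Theorem~\ref{t1} is explicit at every size. Our extremal networks have widely varying line capacities, and more regular networks may obey better bounds. Nonlinear transients with inertia, lossy lines and the loss of cohesion itself remain open.

\pagebreak
\begin{center}\textbf{\large Supplementary Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Calculation of the Response to a Change of Weights}

Fix reference weights $w^0$. Call continuous weights $w(t)$ \emph{admissible} if $w^0/K\le w(t)\le Kw^0$ on every edge. We interpolate by
\[
w^r(t)=w^0e^{r\sigma(t)},\qquad \sigma=\eta^{-1}\ln(w/w^0),\qquad 0\le r\le\eta .
\]
Then $|\sigma|\le1$, and every $w^r$ is admissible. For a nonempty set $B$, let $Y$ and $Z$ solve, on $[0,T]$,
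\[
D\dot Y=-L_{w^r}Y+\mu(t),\qquad D\dot Z=L_{w^r}Z,\qquad Z(T)=1_B .
\]
We need two cases. For a kick, $Y(0)=1_A$ and $\mu=0$. For a pulse, $Y(0)=0$ and $\mu(t)=1_{[0,\tau]}(t)\,e_k$ with $0<\tau<T$. In both cases $Y$ and $Z$ are strictly positive for $0<t<T$, because the graph is connected. Differentiating $\sum_id_iY_iZ_i$ in time gives
\begin{equation}\label{Idef}
I(r):=\sum_{j\in B}d_jY_j(T)=\sum_id_iY_i(0)Z_i(0)+\int_0^T\sum_i\mu_iZ_i\,dt .
\end{equation}

\begin{lemma}\label{ent}
With $0\ln0=0$, the quantities
\begin{align*}
F_Y&=-\Big[\sum_id_iY_iZ_i\ln Y_i\Big]_0^T+\int_0^T\sum_i\mu_iZ_i(1+\ln Y_i)\,dt,\\
F_Z&=\Big[\sum_id_iY_iZ_i\ln Z_i\Big]_0^T-\int_0^T\sum_i\mu_iZ_i\ln Z_i\,dt
\end{align*}
are nonnegative, and $|I'(r)|\le\sqrt{F_YF_Z}$.
\end{lemma}

\begin{proof}
Write $L=L_{w^r(t)}$. On an edge $\{i,j\}$ put $\nabla Y=Y_i-Y_j$ and $Y(v)=Y_j+v\nabla Y$ for $0\le v\le1$, and likewise for $Z$. Define
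\[
F(Y|Z)=\sum_{\{i,j\}}w^r_{ij}(\nabla Y)^2\int_0^1\frac{Z(v)}{Y(v)}\,dv\ \ge0 .
\]
On each edge $\int Z/Y\cdot\int Y/Z\ge1$. By Cauchy--Schwarz,
\begin{equation}\label{CS}
\sum_{\{i,j\}}w^r_{ij}|\nabla Y||\nabla Z|\le\sqrt{F(Y|Z)\,F(Z|Y)} .
\end{equation}
The expression $Z(v)\nabla Y-Y(v)\nabla Z$ equals $Y_iZ_j-Y_jZ_i$ for all $v$. Multiplying by $\nabla Y/Y(v)$ and integrating gives
\[
(\nabla Y)^2\int_0^1\frac{Z(v)}{Y(v)}\,dv=\nabla Y\,\nabla Z+(Y_iZ_j-Y_jZ_i)(\ln Y_i-\ln Y_j).
\]
Summing over the edges,
\[
F(Y|Z)=\langle Z,LY\rangle+\sum_i\big(Z_i(LY)_i-Y_i(LZ)_i\big)\ln Y_i .
\]
The same identity holds with $Y$ and $Z$ exchanged. The equations of motion now give
\begin{align*}
\frac d{dt}\sum_id_iY_iZ_i\ln Y_i&=-F(Y|Z)+\sum_i\mu_iZ_i(1+\ln Y_i),\\
\frac d{dt}\sum_id_iY_iZ_i\ln Z_i&=F(Z|Y)+\sum_i\mu_iZ_i\ln Z_i .
\end{align*}
The sums on the left are continuous on $[0,T]$. For a pulse, $\ln Y_k$ is integrable at $t=0$, since $Y_k\sim t/d_k$. Hence $F_Y=\int_0^TF(Y|Z)\,dt$ and $F_Z=\int_0^TF(Z|Y)\,dt$.

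Finally, Duhamel's formula gives $I'(r)=-\int_0^T\sum_{\{i,j\}}\sigma_{ij}w^r_{ij}\nabla Y\nabla Z\,dt$. Apply Eq.~(\ref{CS}), and then Cauchy--Schwarz in time.
\end{proof}

We will bound $F_Y$ and $F_Z$ with Jensen's inequality, in the form
\begin{equation}\label{jensen}
\int\zeta\ln\frac f\zeta\le I\ln\frac{\int f}{I}\qquad\text{for }\zeta,f>0,\quad I=\int\zeta,
\end{equation}
and in the same form for weighted sums. The resulting differential inequalities are integrated by the next lemma.

\begin{lemma}\label{ode}
Let $x\in C^1[0,\eta]$.

(a) Suppose $x\le\min\{a,\beta\}$ and $|x'|\le\sqrt{(a-x)(\beta-x)}$ for constants $a,\beta$. Then $(\sqrt{a-x}+\sqrt{\beta-x})^2$ changes by at most a factor $K$, up or down, between $r=0$ and $r=\eta$.

(b) Let $h>0$, $\beta\ge0$ and $x(0)\le0$. Suppose $|x'|\le\sqrt{f_1f_2}$ for functions $f_1,f_2\ge0$ with $f_1+f_2\le h-2x$ and $f_2\le\beta-x$. Then $x(\eta)\le h\,\Phi(\beta/h)$.
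\end{lemma}

\begin{proof}
(a) Increase $a$ and $\beta$ by $\varepsilon>0$. The logarithm of the stated quantity has $x$-derivative $-1/\sqrt{(a-x)(\beta-x)}$, so its $r$-derivative is at most $1$ in absolute value. Integrate and let $\varepsilon\to0$.

(b) Put $\tilde\beta=\min\{\beta,h/2\}$ and $a=h-\tilde\beta\ge\tilde\beta$. Then $x\le\tilde\beta$. We claim that $f_1f_2\le(a-x)(\tilde\beta-x)$. For $\beta\ge h/2$ this is the inequality of arithmetic and geometric means. For $\beta<h/2$ it holds because $f(h-2x-f)$ is increasing for $0\le f\le\beta-x$.

With $X=x(\eta)$, part (a) and $x(0)\le0$ give
\[
\sqrt{a-X}+\sqrt{\tilde\beta-X}\ge e^{-\eta/2}\big(\sqrt a+\sqrt{\tilde\beta}\big).
\]
The squares of the two roots on the left differ by $a-\tilde\beta$. Therefore
\[
\sqrt{a-X}-\sqrt{\tilde\beta-X}\le e^{\eta/2}\big(\sqrt a-\sqrt{\tilde\beta}\big).
\]
Subtracting the two inequalities, we get
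\[
X\le\tilde\beta-\big(\sqrt{\tilde\beta}\cosh\tfrac\eta2-\sqrt a\,\sinh\tfrac\eta2\big)_+^2 .
\]
Since $s_*=\sinh^2(\eta/2)/\cosh\eta$, expanding the square shows that the right side equals $h\Phi(\beta/h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Take $w^0=\sqrt c\,b$. The weights in Eq.~(\ref{secant}) are admissible, and for the kick $I(0)=p$ and $I(\eta)=q$. Equations~(\ref{Idef}) and~(\ref{jensen}) give
\[
F_Y=-\sum_{j\in B}d_jY_j(T)\ln Y_j(T)\le I\ln\frac{d(B)}I,\qquad
F_Z=-\sum_{j\in A}d_jZ_j(0)\ln Z_j(0)\le I\ln\frac{d(A)}I .
\]
In particular $I\le\min\{d(A),d(B)\}$. By Lemma~\ref{ent}, Lemma~\ref{ode}(a) applies to $x=\ln I$, and this proves Eq.~(\ref{law}).

For sharpness take $d_i=1$ and $A=B=\{k\}$, where $k$ is a leaf attached by a unit coupling. Start from a fixed point whose angle across that edge is either $0$ or arbitrarily close to $\Delta$, with all other angle differences zero. Let $\delta\to0$ and then $T\to0$. The ratio $\ln q/\ln p$ tends to $w/\sqrt c$, where $w$ is the linearized weight of the edge. This is either $K$ or arbitrarily close to $1/K$.
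\end{proof}

\section{From Pulses to Resistance Centralities}

In this section $D$ is the identity, and $L=L_{w^0}$ has spectral gap $\lambda$. The symbols $V$, $R$ and $s=s_{w^0}(k)$ refer to $w^0$ and a given $z\ge0$. For admissible $w$, let $U(t,t')$ be the propagator of $\dot y=-L_{w(t)}y$. It is a doubly stochastic matrix. Put $\rho(\tau)=\sqrt{1+z\tau}$.

\begin{proposition}\label{pulse}
For every admissible $w$ and every $0<\tau\le1/\lambda$,
\[
\Big\|\int_0^\tau U(\tau,t)e_k\,dt\Big\|^2\le C\ell^7n^{\Phi(s)}R(k)\,\rho(\tau)^2 .
\]
\end{proposition}

\begin{proof}
Multiplying the weights and $z$ by a constant and dividing time by it, we may assume $R(k)=1$. Then $\max_jR(j)=n^s$. Let $\Lambda$ be the supremum of $\|\int_0^\tau U(\tau,t)e_k\,dt\|/\rho(\tau)$ over all admissible $w$ and all $0<\tau\le1/\lambda$. It is finite, being at most $1/\lambda$. Below, $\tau\le1/\lambda$ and $\rho=\rho(\tau)$.

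\emph{Step 1: the reference network.} We have $\overline V\ge1/(n\lambda(\lambda+z))$, and $\tau^2/\rho(\tau)^2$ increases with $\tau$. Hence
\begin{equation}\label{E1}
\tau^2/n\le\rho^2\,\overline V\le\rho^2 .
\end{equation}
Let $G_\tau=(L+1/\tau)^{-1}$. Since $(\lambda_\alpha+1/\tau)^2(1+z\tau)\ge\lambda_\alpha(\lambda_\alpha+z)$, for every node $j$
\begin{equation}\label{E2}
\|G_\tau e_j\|^2\le\rho^2V(j)+\tau^2/n\le\rho^2R(j).
\end{equation}

\emph{Step 2: smoothing.} Let $t_0=\tau/(K\ell)$ and $f(t)=U(t,0)e_j$, which is a probability vector. The inequality $1\le2v+(1+v)^{-2}$ for $v\ge0$ and Eq.~(\ref{E2}) give
\[
\|f\|^2\le2t_0\langle f,Lf\rangle+\|G_{t_0}f\|^2/t_0^2\le2t_0\langle f,Lf\rangle+\rho^2n^s/t_0^2 .
\]
Also $\frac d{dt}\|f\|^2\le-\frac2K\langle f,Lf\rangle$. By Gr\"onwall's inequality, $\|f(\tau)\|^2\le\rho^2n^s/t_0^2+1/n$. With Eq.~(\ref{E1}), this yields
\[
\|U(\tau,0)\|_{1\to2}\le\omega:=2K\ell\,\rho\,n^{s/2}/\tau .
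\]
The transpose of a propagator is the propagator of the time-reversed weights, which are admissible. Therefore
\begin{equation}\label{smooth}
\|U(2\tau,\tau)\|_{2\to\infty}\le\omega .
\end{equation}

\emph{Step 3: the mass delivered to a set.} Consider the pulse with $T=2\tau$ and a set $B$ of $M$ nodes. Put
\[
x(r)=\ln\frac{I(r)}{2\rho\sqrt M}.
\]
At $r=0$, the bound $(1-e^{-v})/v\le2/(1+v)$ gives $\|Y(T)\|\le2\|G_\tau e_k\|\le2\rho$. Thus $x(0)\le0$.

For any $r$, let $S=\int_0^\tau Y_k\,dt$. For $t\le\tau$ we have the energy identity
\[
\tfrac12\|Y(t)\|^2+\int_0^t\langle Y,L_{w^r}Y\rangle\,dt'=\int_0^tY_k\,dt'\le S .
\]
By Cauchy--Schwarz, $Y_k^2\le(G_\tau)_{kk}\big(\langle Y,LY\rangle+\|Y\|^2/\tau\big)$, and $(G_\tau)_{kk}\le\rho$ by Eq.~(\ref{E2}). Hence
\[
S^2/\tau\le\int_0^\tau Y_k^2\,dt\le\rho\,(K+2)\,S .
\]
With Eq.~(\ref{E1}) this gives $S\le3K\rho\tau\le3K\sqrt n\,\rho^2$.

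By Eq.~(\ref{Idef}), $\int_0^\tau Z_k\,dt=I$. The definitions in Lemma~\ref{ent} and Eq.~(\ref{jensen}) give
\begin{align*}
F_Z&=-\int_0^\tau Z_k\ln Z_k\,dt\le I\ln\frac\tau I,\\
F_Y+F_Z&=I+\int_0^\tau Z_k\ln\frac{Y_k}{Z_k}\,dt-\sum_{j\in B}Y_j(T)\ln Y_j(T)\le I\ln\frac{eSM}{I^2}.
\end{align*}
With $h=\ln(3K\sqrt n)$, these read
\begin{equation}\label{FF}
\frac{F_Z}I\le\ln\frac{\tau}{2\rho\sqrt M}-x,\qquad\frac{F_Y+F_Z}I\le h-2x .
\end{equation}

Let $J=\lceil\log_2n\rceil$ and $M_0=(2J\omega)^{-2}$. If $M>M_0$, the logarithm in Eq.~(\ref{FF}) is at most $\beta=s\ell/2+\ln(2KJ\ell)$. We apply Lemma~\ref{ode}(b) with $f_1=F_Y/I$ and $f_2=F_Z/I$. Since $h\ge\ell/2$ and $\Phi$ is nondecreasing and $1$-Lipschitz,
\[
x(\eta)\le h\Phi(\beta/h)\le h\Phi(s)+\ln(2KJ\ell).
\]
Consequently
\begin{equation}\label{big}
I(\eta)\le12K^2J\ell\,n^{\Phi(s)/2}\rho\sqrt M\qquad\text{for }M>M_0 .
\end{equation}

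\emph{Step 4: the norm of one pulse.} Take $r=\eta$, and arrange the entries of $Y(2\tau)$ as $y_1\ge y_2\ge\dots\ge0$. By Eq.~(\ref{smooth}) and the definition of $\Lambda$, we have $y_1\le\omega\Lambda\rho$. The entries of index at most $M_0$ therefore have norm at most $\Lambda\rho/(2J)$. For $M>M_0$, apply Eq.~(\ref{big}) to the set of the $M$ largest entries and use $y_M\le I(\eta)/M$. Summing the harmonic series gives
\begin{equation}\label{one}
\|Y(2\tau)\|\le\rho(\tau)\Big(\frac\Lambda{2J}+C\ell^{5/2}n^{\Phi(s)/2}\Big).
\end{equation}

\emph{Step 5: summation over ages.} Split $\int_0^\tau U(\tau,t)e_k\,dt$ according to the age $\tau-t$. For $j=1,\dots,J$, the ages in $[2^{-j}\tau,2^{1-j}\tau]$ form a pulse of the kind bounded in Eq.~(\ref{one}), and $\rho(2^{-j}\tau)\le\rho$. The remaining ages contribute a vector of norm at most $\tau/n\le\rho$. Thus
\[
\Lambda\le1+\Lambda/2+C\ell^{7/2}n^{\Phi(s)/2},
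\]
which proves the proposition.
\end{proof}

Multiplying all weights by $K^{\pm1}$ at fixed $z$ changes each score by at most a factor $K^2$, and so changes each level by at most $C/\ell$. As $\Phi$ is Lipschitz, such a rescaling of the reference weights affects only the constant in Proposition~\ref{pulse}.

\begin{proof}[Proof of Theorem~\ref{t2}]
Take $z=0$ and $w^0=\sqrt c\,b$. By Eq.~(\ref{secant}), $y(T)=\int_0^T\xi(t)U(T,t)e_k\,dt$. Cut $[0,T]$, backward from $T$, into intervals of length $1/\lambda$; the earliest may be shorter.

Since $U$ has nonnegative entries, Proposition~\ref{pulse} shows that each interval produces, at its right endpoint, a vector of squared norm at most $C\ell^7n^{\Phi(s)}R(k)\sup|\xi|^2$. During each later interval, the norm of the mean-zero part of this vector is multiplied by at most $e^{-1/K}$. Summing the geometric series proves the theorem.
\end{proof}

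\begin{proof}[Proof of Theorem~\ref{t3}]
Take $w^0=\sqrt c\,b$ and normalize $R(k)=1$. The fixed weights $w$ are admissible. Let $\lambda'_\alpha,u'_\alpha$ be their eigenpairs, and put $\tau_j=2^{-j}/\lambda$ for $j\ge0$. Then
\[
N_j:=\Big\|\int_0^{\tau_j}e^{-tL_w}e_k\,dt\Big\|^2\ge\sum_{\alpha\ge2}(u'_{\alpha,k})^2\Big(\frac{1-e^{-\tau_j\lambda'_\alpha}}{\lambda'_\alpha}\Big)^2 .
\]
Since $\lambda'_\alpha\ge\lambda/K$, each $\alpha\ge2$ has an index $j$ with $1/(2K)\le\tau_j\lambda'_\alpha\le1$. For that index, $\rho(\tau_j)^2\le(\lambda'_\alpha+z)/\lambda'_\alpha$. It follows that
\[
V_w(k)\le C\sum_{j\ge0}N_j/\rho(\tau_j)^2 .
\]
Proposition~\ref{pulse} bounds each term by $C\ell^7n^{\Phi(s)}$. Each term is also at most $\tau_j^2/\rho(\tau_j)^2\le2^{-j}n$, by Eq.~(\ref{E1}) at $\tau=1/\lambda$ and the monotonicity of $\tau/\rho(\tau)^2$. We use the first bound for $j<J$ and the second for $j\ge J$.

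The min--max principle gives $\overline V_w\le K^2\overline V\le K^2$. This proves the first inequality in Eq.~(\ref{two}). The second follows in the same way from the reference weights $w^0=Kw$, for which $b$ is admissible.

Since $\Phi(s)\le s$, Eq.~(\ref{two}) shows that $\max_jR_w(j)$ and $\max_jR_b(j)$ differ by at most a factor $C\ell^8$. Dividing Eq.~(\ref{two}) by these maxima and taking logarithms gives Eq.~(\ref{region}).
\end{proof}

\section{Extremal Models}

We prove Theorem~\ref{t4}. It suffices to treat $z=0$, because multiplying all couplings by a large constant makes $z/\lambda_2$ arbitrarily small. The set of attainable limits $(s,s')$ is closed, by a diagonal argument.

Fix $s\in(0,1]$ and $\bar s\in(0,\frac12)$ with $\bar s\le s$. Define $\gamma>0$ by $\cosh\gamma=1/(1-2\bar s)$. For $\gamma'\in[(\gamma-\eta)_+,\gamma]$ put
\begin{equation}\label{gain}
g(\gamma')=\frac{\cosh\gamma-\cosh\gamma'}{2\cosh\gamma}.
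\end{equation}
We have $\tanh\gamma=2\sqrt{\bar s(1-\bar s)}$, and $\gamma\le\eta$ exactly when $\bar s\le s_*$. Hence $g(\gamma')$ ranges over $[0,\Phi(\bar s)]$. It is therefore enough to attain the pairs $(s,s-g(\gamma'))$ and $(s-g(\gamma'),s)$.

\subsection{The network}

Fix a small $\varepsilon>0$ and two numbers $a_1,a_2>0$. Put
\[
N=\Big\lfloor\frac{\ell}{8\varepsilon\cosh\gamma}\Big\rfloor,\qquad M=\lceil n^{1-\bar s}\rceil,\qquad Q=\{0,\dots,N\}^2 .
\]
Let $k=(0,0)$, $x=(N,N)$ and $\pi_y=e^{\varepsilon(y_1+y_2)}$. The \emph{frame} is the cycle $\{-1,\dots,N+1\}^2\setminus Q$. The network has the following edges.
\begin{itemize}
\item Lattice neighbors $y,y'$ in direction $i$, at least one of which lies in $Q$, have coupling $a_i\pi_y\pi_{y'}$.
\item The edges of the frame have a large coupling $W$.
\item There are $M$ leaves attached to $x$ with coupling $W$.
\item One \emph{decoy} leaf is attached to the frame with coupling $n^{-s/2}$.
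\item All remaining nodes, $n-o(n)$ in number, are leaves attached to the frame with coupling $W$.
\end{itemize}
This graph is planar. Let $G$ be its Green matrix grounded at one frame node, so that $L^\dagger=\Pi G\Pi$.

For fixed $n$ we let $W\to\infty$. In the limit, $G$ vanishes on the frame and its strongly attached leaves, and the leaves of $x$ become copies of $x$. The only nonzero entry for the decoy is the diagonal one, $n^{s/2}$. On $Q$, direct substitution gives
\[
G(y,y')=\frac{H^{-1}(y,y')}{\pi_y\pi_{y'}},\qquad
(Hf)(y)=\sum_{i=1}^2a_i\big(2\cosh\varepsilon\,f(y)-f(y+e_i)-f(y-e_i)\big),
\]
with $f=0$ outside $Q$. We compute in this limit. By continuity, a sufficiently large finite $W$ gives the same asymptotics.

\subsection{The Green function}

Let $a=a_1+a_2$. Summing over paths shows that all entries of $H^{-1}$ lie in $[0,1/(2a(\cosh\varepsilon-1))]$, and that the diagonal entries are at least $1/(2a\cosh\varepsilon)$.

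Choose $\psi\in\mathbb R^2$ to maximize $\nu=\psi_1+\psi_2$ subject to $\sum_ia_i\cosh\psi_i=a\cosh\varepsilon$. The Lagrange condition is $a_1\sinh\psi_1=a_2\sinh\psi_2>0$. The random walk that steps by $\pm e_i$ with probability $a_ie^{\pm\psi_i}/(2a\cosh\varepsilon)$ therefore drifts along the diagonal. The path sum gives
\[
H^{-1}(k,x)=\frac{e^{-N\nu}}{2a\cosh\varepsilon}\;\mathbb E_k\big[\text{number of visits to $x$ before leaving $Q$}\big].
\]

The expectation is bounded uniformly in $N$, because the walk is transient. It is also at least $e^{-o(N)}$. To see this, fix a small $v>0$ and force the walk to the point $\lceil vN\rceil(1,1)$, which has probability $e^{-O(vN)}$. By the functional law of large numbers, with probability tending to one it then stays in $Q$ until it comes within distance $O(vN)$ of $x$. Forcing the remaining steps costs another factor $e^{-O(vN)}$. Now let $v\to0$. We conclude that
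\[
H^{-1}(k,x)=e^{-N\nu+o(N)} .
\]
As $\varepsilon\to0$, the constraint on $\psi/\varepsilon$ tends to the ellipse $\sum_ia_i(\psi_i/\varepsilon)^2=a$. Hence, if $a_2/a_1=e^{2\gamma'}$,
\[
\nu/\varepsilon\to\sqrt{a(1/a_1+1/a_2)}=2\cosh\gamma' .
\]

From here on, $o(1)$ in an exponent refers to $n\to\infty$ followed by $\varepsilon\to0$. We have $\pi_x=e^{2\varepsilon N}=n^{1/(4\cosh\gamma)+o(1)}$ and $1-\bar s=(\cosh\gamma+1)/(2\cosh\gamma)$. Therefore
\begin{equation}\label{GG}
M\,G(x,x)^2=n^{\bar s+o(1)},\qquad M\,G(k,x)^2=n^{g(\gamma')+o(1)} .
\end{equation}

\subsection{Scores and operating states}

Put $X(j)=\|Ge_j\|^2$, and let $\overline X$ be its average over the nodes. Only $o(n)$ rows and columns of $G$ are nonzero. Hence $\Pi$ changes the norm of any vector in the range of $G$ by a factor $1+o(1)$. Cauchy--Schwarz also gives $\|G\mathbf 1/n\|^2=o(\overline X)$. Since $V(j)=\|\Pi G(e_j-\mathbf 1/n)\|^2$, it follows that, uniformly in $j$,
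\[
R(j)=(1+o(1))\big(X(j)+\overline X\big).
\]

For $y\in Q$, and for the leaves of $x$, we have $X(y)=M\,G(y,x)^2+O(N^2)$, because $\pi\ge1$ on $Q$. The maximum principle gives $G(y,x)\le G(x,x)$. The decoy has $X=n^s$, and $X(k)\ge G(k,k)^2$ is bounded below. With Eq.~(\ref{GG}) we obtain
\begin{equation}\label{scores}
\overline X=n^{o(1)},\qquad\max_jR(j)=n^{s+o(1)},\qquad R(k)=n^{g(\gamma')+o(1)} .
\end{equation}
Thus $k$ has level $s+o(1)$ when $a_2/a_1=e^{2\gamma}$, and level $s-g(\gamma')+o(1)$ when $a_2/a_1=e^{2\gamma'}$.

It remains to pass between these two ratios by loading the network. Define $\Delta'\in[0,\Delta]$ by $\cos\Delta'=e^{-2(\gamma-\gamma')}$, which is at least $c$. Start from $(a_1,a_2)=(1,e^{2\gamma})$. Set $\theta_y=\Delta'y_2$ on the lattice, give every leaf the angle of its parent, and put $P_i=\sum_jb_{ij}\sin(\theta_i-\theta_j)$. This is a cohesive fixed point, and it is stable because all its linearized weights are positive.

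Linearization replaces $a_2$ by $a_2\cos\Delta'=e^{2\gamma'}$. It also rescales some frame edges, which does not matter as $W\to\infty$. This attains the pair $(s,s-g(\gamma'))$. Starting instead from $(a_1,a_2)=(1,e^{2\gamma'})$ with $\theta_y=\Delta'y_1$ attains the reversed pair. In both cases Eq.~(\ref{scores}) gives the stated ratio of scores.

Finally, consider Theorem~\ref{t2}. In the first construction choose $\gamma'$ slightly above $(\gamma-\eta)_+$, so that $\Delta'<\Delta$ and $g(\gamma')>0$ is arbitrarily close to $\Phi(\bar s)$. Start at the loaded fixed point and apply a constant disturbance $\xi$. For fixed $n$ and $T$, the trajectory remains cohesive when $\xi$ is small enough. Letting $\xi\to0$ and then $T\to\infty$ gives
\[
\|\Pi y(T)\|^2/\xi^2\to V_w(k)=R_w(k)-\overline V_w=n^{g(\gamma')+o(1)},
\]
while $R_b(k)=n^{o(1)}$. Letting $\bar s\to\min\{s,\frac12\}$ shows that the exponent $\Phi(s)$ cannot be lowered. \qed

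\end{document}
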